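\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}

\title{Private and Byzantine-Proof Cooperative Bandits:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cooperative bandit, agents play the same stochastic bandit and exchange delayed messages over a network. The main theorem of Dubey and Pentland asserts that these messages can be made private at an additive cost in group regret. We show that the theorem is false as stated: its algorithm can have regret $T^{1-o(1)}$ with two agents and two arms. We then change the noise mechanism and prove the same inequality, with no larger constants, for every network and horizon. The proof consists of one greedy count and one tail bound obtained from Markov's inequality. It also improves the clique covering number to the independence number. The repaired algorithm meets the horizon-independent privacy guarantee originally claimed. The companion bound for byzantine agents fails for every algorithm, and the same method proves a weaker replacement.
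\end{abstract}

\noindent\textbf{Keywords:} cooperative bandits; group regret; differential privacy; robust estimation

\section{Introduction}
Agents who face a common decision problem can divide the cost of exploration by sharing what they see. Sharing has two risks: a message may expose its sender's data, and it may mislead its recipient. Dubey and Pentland~\cite{dp} study both for $M$ agents who play a $K$-armed bandit on a network $\G$, with messages that travel at most $\gamma$ hops. Their main theorem~\cite[Section 3.3]{dp} states that their private algorithm, with privacy parameter $\epsilon$, has group regret
\begin{equation}\label{eq:claim}
R_\G(T)\le \bar\chi\sum_{k:\Delta_k>0}\frac{8\ln T}{\Delta_k}
+\Big(\bar\chi\,(M\gamma+2)+M\big(\tfrac1\epsilon+\zeta(1.5)\big)\Big)\sum_k\Delta_k .
\end{equation}
Here $\Delta_k$ is the gap of arm $k$, $\zeta$ is the Riemann zeta function, and $\bar\chi$ is the clique covering number of the power graph $\G_\gamma$.\footnote{The original writes both $\chi$ and $\bar\chi$. In its proof, both count the cliques of a minimum cover.}

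Our aim is a simple proof of this inequality. For the algorithm as printed no proof exists, so we prove it for a repaired algorithm. We make three contributions.

1. We give a counterexample to the printed theorem (Proposition~\ref{prop:false}).

2. We prove~\eqref{eq:claim}, in a stronger form, when agents release disjoint batches of rewards with Gaussian noise and act only on released values (Theorem~\ref{thm:main}). The agents need to know neither the network nor the horizon. The proof uses no clique decomposition and no separate analysis of the noise, and its only outside ingredient is Hoeffding's lemma. The privacy claim of~\cite{dp} is a minimum of two terms. We retain one (Lemma~\ref{lem:privacy}) and show that no algorithm satisfying~\eqref{eq:claim} can retain the other (Proposition~\ref{prop:pure}).

3. We show that the byzantine bound of~\cite{dp} is unattainable (Proposition~\ref{prop:byz}), and prove a weaker one by the same method (Theorem~\ref{thm:byz}).

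Section~2 sets up the model and the counting lemma. Sections~3 and~4 treat the private and byzantine settings, and Section~5 discusses earlier work. The negative results are proved in the Appendix and are not used in the regret proofs.

\section{Background and Preliminaries}
\textbf{The Cooperative Stochastic Bandit}. In round $t$, each agent $m\in[M]$ pulls an arm $A_{m,t}\in[K]$, where $K\ge2$. A pull of arm $k$ gives an independent reward from a fixed law on $[0,1]$ with mean $\mu_k$. Let $*$ be an optimal arm, $\Delta_k=\mu_*-\mu_k$, and $n_k(T)$ the number of pulls of $k$ by all agents in $T$ rounds. The group regret is $R_\G(T)=\sum_k\Delta_k\,\E n_k(T)$.

Let $d$ be the distance in $\G$. The graph $\G_\gamma$ joins agents at distance at most $\gamma$. Its independence number $\alpha$ satisfies $\alpha\le\bar\chi$, since an independent set meets each clique at most once.

\medskip\noindent
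\textbf{Communication Protocol}. Both of our algorithms have a batch size $w$. In the first $Kw$ rounds, all agents cycle through the arms in the same order. Throughout the run, every $w$-th pull of arm $k$ by agent $j$ creates a message $\langle j,r,k,Z\rangle$, where $r$ is the round and $Z$ is a real value. Messages are forwarded as in~\cite{dp}. Thus agent $m$ \emph{holds} this message at the start of round $t$ exactly when
\[
d(j,m)\le\gamma\quad\text{and}\quad r+\max\{1,d(j,m)\}\le t .
\]
This includes the case $j=m$. Let $N_k^m(t)$ be $w$ times the number of messages about arm $k$ that $m$ then holds. Every pull of $k$ in the first $Kw$ rounds is made with $N^m_k(t)=0$.

The delays are not random, which has two consequences. First, for $t>Kw$ there is a nonrandom $n_0\ge1$, depending on $m,k,t$, such that
\begin{equation}\label{eq:range}
n_0\le N_k^m(t)\le t\,n_0 .
\end{equation}
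Indeed, each agent's first message about $k$ is created in a fixed round. So the number $n_0$ of agents who contribute to $N^m_k(t)$ is fixed, and each contributes between $1$ and $t$.

Second, suppose that the past determines which messages are created in the next round, and that their values are independent given the past. If $g\ge0$ and $\E[g(Z)\mid\text{past}]\le1$ for each message about $k$, then
\begin{equation}\label{eq:product}
\E\prod g(Z)\le1 ,
\end{equation}
where the product runs over the messages about $k$ held by $m$ in round $t$. To see this, note that being held depends only on $(j,r)$, and integrate out the rounds from last to first.

\medskip\noindent
\textbf{Counting Exploratory Pulls}. The following deterministic lemma accounts for the network, the delays and the batches together.

\begin{lemma}[Greedy Count]\label{lem:count}
For any arm $k$ and $L\ge0$, at most $\alpha(L+1)+M(\gamma+w-1)$ pairs $(m,t)$ with $t\le T$ satisfy both $A_{m,t}=k$ and $N_k^m(t)\le L$.
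\end{lemma}
\begin{proof}
Let $\tau_j$ be the last round $t\le T$ with $N^j_k(t)\le L$. Choose an agent $m$ with the largest $\tau_m$, and remove the group of all remaining agents within distance $\gamma$ of $m$. Repeat until no agent remains. The chosen agents are independent in $\G_\gamma$, so there are at most $\alpha$ groups.

If $j$ is in the group of $m$, the pulls of $j$ that we must count occur by round $\tau_j\le\tau_m$. All of them are included in $N^m_k(\tau_m)\le L$, except at most $\max\{1,d(j,m)\}$ that are too recent and at most $w-1$ in an unfinished batch. A group of $q$ agents therefore contributes at most $L+1+q(\gamma+w-1)$. Sum over the groups.
\end{proof}

\section{Private Cooperative Bandits}
We state the privacy requirement, describe the original and repaired messages, and then bound the regret.

\subsection{Differential Privacy}
The data of an agent is a table that lists the reward of each arm in each round. Two tables are neighbors if they differ in one round.

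\begin{definition}[Private Protocol]\label{def:dp}
A protocol is $(\epsilon',\delta)$-private up to round $t$ if the following holds for each agent, however the other agents respond to it. The laws $P,P'$ of its messages and actions up to round $t$ under neighboring tables satisfy $P(E)\le e^{\epsilon'}P'(E)+\delta$ for every event $E$.
\end{definition}

For a parameter $v\in(1,1.5)$ and every $\delta\in(0,1]$, the privacy level claimed in~\cite{dp} is at most
\begin{equation}\label{eq:privclaim}
\min\Big\{\frac{\epsilon\,t^{1-v/2}}{1-v/2},\ \ 2\epsilon\zeta(v)+\sqrt{2\epsilon\zeta(v)\ln(1/\delta)}\Big\}.
\end{equation}

\subsection{Private Message-Passing}
Put $w=\lceil1/\epsilon\rceil$. In Algorithms 1 and 2 of~\cite{dp}, each agent first pulls every arm $w$ times. Releases follow a fixed increasing schedule of pull counts, the first of which is at most $w$. When its count for an arm reaches a scheduled value $n$, the agent broadcasts its empirical mean plus Laplace noise of scale $n^{v/2-1}$. It repeats that value until the next release.

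To choose an arm, the agent averages its own exact mean with the values it has received, weighted by pull counts. It then adds $\sqrt{2\ln t/N}$, where $N$ is the total count, and maximizes the result.

\begin{proposition}[Failure of the Original Theorem]\label{prop:false}
Take two adjacent agents, $\gamma=1$, any two arms with different means, and any $\epsilon\in(0,1]$ and $v\in(1,1.5)$. The algorithm of~\cite{dp} has $R_\G(T)\ge T e^{-O(\sqrt{\ln T})}$. In particular, it violates~\eqref{eq:claim}.
\end{proposition}

The reason is that a Laplace variable falls below $-C\sqrt{\ln T}$ with probability $T^{-o(1)}$. If this happens to both agents on the best arm, neither pulls it again, and the noise is never redrawn. The Appendix gives the proof.

Our repair makes the noise sub-Gaussian, like the rewards. Fix $s\in(\frac12,\frac45]$. When an agent completes a batch of $w$ pulls of an arm, it releases
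\begin{equation}\label{eq:release}
Z=(\text{sum of the $w$ rewards})+Y,\qquad Y\sim\mathcal N(0,V),\quad V=(s^2-\tfrac14)\,w ,
\end{equation}
with fresh noise $Y$. Each agent chooses its actions as a function of the messages it holds. In particular, it uses its own rewards only through~\eqref{eq:release}.

\begin{lemma}[Privacy Guarantee]\label{lem:privacy}
For every horizon and $\delta\in(0,1]$, this protocol is $(\epsilon',\delta)$-private with $\epsilon'=1/(2V)+\sqrt{2\ln(1/\delta)/V}$. For $s=\frac45$, this is at most the second term of~\eqref{eq:privclaim} for every $v\in(1,1.5)$.
\end{lemma}
\begin{proof}
Condition on the data and randomness of the other agents. The agent's released values then determine its actions, and their joint density is a product of Gaussian densities. The altered reward affects at most one factor. It shifts that factor's mean by some $h\in[-1,1]$, which is determined before the corresponding noise $Y$ is drawn. The log-likelihood ratio is thus $h^2/(2V)+hY/V$. By the Gaussian tail bound it exceeds $\epsilon'$ with probability at most $\delta$, which gives the first claim. For $s=\frac45$ we have $1/V\le\epsilon/0.39<\epsilon\zeta(v)$, because $\zeta(v)>\zeta(1.5)>2.6$.
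\end{proof}

The first term of~\eqref{eq:privclaim} does not depend on $\delta$, so it asserts pure privacy. Our protocol does not have pure privacy, and this term has to be given up.

\begin{proposition}[Incompatibility with Pure Privacy]\label{prop:pure}
Fix $v\in(1,1.5)$ and let $\eta_t=\epsilon t^{1-v/2}/(1-v/2)$. No algorithm, for all $\epsilon\in(0,1]$ and all networks, both satisfies~\eqref{eq:claim} and is $(\eta_t,0)$-private up to every round $t$.
\end{proposition}

\subsection{Private Multi-Agent UCB}
Let $S^m_k(t)$ be the sum of the values about arm $k$ that agent $m$ holds in round $t$. Algorithm~\ref{alg:private} uses the index
\[
U_k^m(t)=\frac{S_k^m(t)}{N_k^m(t)}+\frac{c_t}{\sqrt{N^m_k(t)}},\qquad c_t=\frac{3s}{2}\sqrt{2\ln t}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Batched Private UCB}, for agent $m$ in round $t$}\label{alg:private}
\begin{algorithmic}[1]
\STATE If $t\le Kw$, pull the next arm in cyclic order. Otherwise pull the first arm maximizing $U^m_k(t)$.
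\STATE If this pull completes a batch, create a message with value~\eqref{eq:release}.
\STATE Pass to all neighbors the new messages that have traveled fewer than $\gamma$ hops.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Linear Tail Bound]\label{lem:tail}
Fix $m,k,t$, and write $N=N^m_k(t)$ and $D=S^m_k(t)-\mu_kN$. For all $a,b>0$ and either sign,
\[
\Pr(\pm D\ge a+bN)\le e^{-2ab/s^2}.
\]
\end{lemma}
\begin{proof}
For each agent and arm, draw the i.i.d.\ sequence of values~\eqref{eq:release} in advance. The values released so far determine which ones are released in the next round. Given the former, the latter are therefore independent with their original laws, and~\eqref{eq:product} applies.

Hoeffding's lemma~\cite{hoeffding} states that $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Hence
\[
\E e^{\lambda(Z-w\mu_k)}\le e^{\lambda^2w/8+\lambda^2V/2}=e^{\lambda^2s^2w/2},
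\]
and~\eqref{eq:product} gives $\E e^{\lambda D-\lambda^2s^2N/2}\le1$. For $\lambda=\pm2b/s^2$ the exponent is $(2b/s^2)(\pm D-bN)$. Apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:main}
Let all agents run Algorithm~\ref{alg:private}. For every network and all $\gamma\ge0$, $\epsilon>0$ and $T\ge1$,
\[
R_\G(T)\le\alpha\sum_{k:\Delta_k>0}\frac{25s^2\ln T}{2\Delta_k}
+\Big(\alpha+M\big(\gamma+\tfrac1\epsilon+2\big)\Big)\sum_k\Delta_k .
\]
In particular, \eqref{eq:claim} holds.
\end{theorem}
\begin{proof}
Fix an arm $k$ with $\Delta=\Delta_k>0$. Put $L=25s^2\ln T/(2\Delta^2)$, so that $c_T=\frac35\Delta\sqrt L$. Lemma~\ref{lem:count} bounds the number of pulls of $k$ made with $N^m_k(t)\le L$. Any other pull of $k$ has $t>Kw\ge2$ and $U^m_k(t)\ge U^m_*(t)$, so one of the following two events occurs.

\emph{Event (A): $N_k^m(t)>L$ and $U^m_k(t)\ge\mu_*$.} The bonus of arm $k$ is at most $\frac35\Delta$. In the notation of Lemma~\ref{lem:tail}, it follows that $D\ge\frac25\Delta N\ge\frac\Delta5L+\frac\Delta5N$. This has probability at most $e^{-2\Delta^2L/(25s^2)}=1/T$.

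\emph{Event (B): $U^m_*(t)\le\mu_*$.} With $N$ and $D$ now referring to arm $*$, this says $-D\ge c_t\sqrt N$. By~\eqref{eq:range}, $N$ lies in one of $\lceil\log_4t\rceil$ fixed intervals $[u,4u]$. On such an interval the square root lies above its chord, so
\[
-D\ge\frac{c_t}{3}\Big(2\sqrt u+\frac N{\sqrt u}\Big).
\]
By Lemma~\ref{lem:tail}, this has probability at most $e^{-4c_t^2/(9s^2)}=t^{-2}$ for each $u$.

The expected number of rounds in which a given agent meets (A) or (B) is therefore at most
\[
1+\sum_{t\ge3}\frac{\lceil\log_4t\rceil}{t^2}
=1+\sum_{t\ge3}\frac1{t^2}+\sum_{i\ge1}\sum_{t>4^i}\frac1{t^2}
\le1+\frac12+\sum_{i\ge1}4^{-i}<2 .
\]
Since $w-1<1/\epsilon$, we obtain $\E n_k(T)\le\alpha(L+1)+M(\gamma+1/\epsilon+2)$. Multiply by $\Delta_k$ and sum over $k$. Finally, \eqref{eq:claim} follows from $25s^2/2\le8$, $1\le\alpha\le\bar\chi$ and $2<\zeta(1.5)$.
\end{proof}

\begin{remark}[Choice of $s$]
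For $s=\frac45$, the bonus is $\frac65$ times that of~\cite{dp}, and the second term of~\eqref{eq:privclaim} is met for every $v$. For $s=\frac23$, the bonus is exactly the original $\sqrt{2\ln t/N}$, so only the protocol that supplies the means and counts changes. The leading constant then drops from $8$ to $50/9$. The same privacy term is still met for $v\le1.19$, since then $\zeta(v)>1/(v-1)>36/7$.
\end{remark}

\begin{remark}[Dependence on the Network]
Theorem~\ref{thm:main} has $\alpha$ in place of $\bar\chi$, and delay cost $M\gamma$ in place of $\bar\chi M\gamma$. Cliques are unnecessary because only one agent in each group of Lemma~\ref{lem:count} has to hear the others, namely the last to finish exploring.
\end{remark}

\section{Byzantine-Proof Bandits}
\textbf{Problem Setting and Messaging Protocol}. Now $w=1$, and a message carries a single reward. A byzantine agent independently replaces each outgoing reward, with probability $\epsilon<\frac12$, by a draw from an unknown law $Q$. Each agent sees its own rewards uncorrupted. All arms have variance at most $\sigma^2$, and the agents know $\epsilon$ and $\sigma>0$. For $\epsilon<\Delta_{\min}/(2\sigma)$, where $\Delta_{\min}$ is the smallest positive gap, Section 4.2 of~\cite{dp} claims
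\begin{equation}\label{eq:byzclaim}
R_\G(T)\le\bar\chi\sum_{k:\Delta_k>0}\frac{4\sigma^2\ln T}{(\Delta_k-2\sigma\sqrt\epsilon)^2}+\big(3M+\gamma\bar\chi(M-1)\big)\sum_k\Delta_k .
\end{equation}

\begin{proposition}[Failure of the Byzantine Bound]\label{prop:byz}
Let $\sigma^2=0.000999$, and fix any $\epsilon\in[0,\frac12)$ and any $Q$. On a complete graph with $\gamma=1$, no algorithm satisfies~\eqref{eq:byzclaim} on all instances to which it applies.
\end{proposition}

The proof is in the Appendix. We now derive a valid bound.

\subsection{Robust Estimation}
We use Catoni's influence function~\cite{catoni}, applied to contaminated data as in~\cite{bhatt,wr}. Let $\phi$ be the odd function with $\phi(y)=-\ln(1-y+y^2/2)$ on $[0,1]$ and $\phi(y)=\ln2$ for $y\ge1$. It is continuous and nondecreasing, and
\begin{equation}\label{eq:phi}
e^{\phi(y)}\le\min\{2,\ 1+y+y^2/2\}.
\end{equation}
On $[0,1]$ this follows from $(1-y+y^2/2)(1+y+y^2/2)=1+y^4/4$. The other cases are immediate.

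Suppose that an agent holds values $Z_1,\dots,Z_N$ about an arm in round $t>K$. Let $n$ be the largest power of two with $n\le N$, and set
\[
u=\frac2{1-\epsilon}\Big(\epsilon+\frac{3\ln t}n\Big).
\]
If $u<1$, put $\rho=\sigma\sqrt{u/(1-u)}$ and $\lambda=\rho/(\sigma^2+\rho^2)$, and let $\hat\mu$ be the smallest zero of $\theta\mapsto\sum_i\phi(\lambda(Z_i-\theta))$.

\begin{lemma}[Robust Confidence Bound]\label{lem:robust}
For each agent, arm $k$, round $t>K$ and sign,
\[
\Pr\big(u<1\text{ and }\pm(\hat\mu-\mu_k)\ge\rho\big)\le t^{-2}.
\]
\end{lemma}
\begin{proof}
By symmetry, take the plus sign. Fix a value of $n$ with $u<1$, which also fixes $\rho$ and $\lambda$. Let $y(z)=\lambda(z-\mu_k-\rho)$. For an uncorrupted reward, $1+y+y^2/2$ has mean at most $1-\lambda\rho+\lambda^2(\sigma^2+\rho^2)/2=1-u/2$. By~\eqref{eq:phi}, every message satisfies
\[
\E\big[e^{\phi(y(Z))}\mid\text{past}\big]\le(1-\epsilon)(1-u/2)+2\epsilon=1-\frac{3\ln t}n\le t^{-3/n}.
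\]
Thus~\eqref{eq:product} applies to $g(z)=t^{3/n}e^{\phi(y(z))}$. If the agent uses this $n$ and $\hat\mu\ge\mu_k+\rho$, then $N\ge n$ and $\sum_i\phi(y(Z_i))\ge0$, so $\prod_ig(Z_i)\ge t^3$. By Markov's inequality, this has probability at most $t^{-3}$. By~\eqref{eq:range}, $n$ has at most $1+\lceil\log_2t\rceil\le t$ possible values.
\end{proof}

\subsection{Byzantine-Proof Multi-Agent UCB}
After the first $K$ rounds, each agent pulls an arm of largest index. The index is $\hat\mu+\rho$ if $u<1$, and $+\infty$ otherwise.

\begin{theorem}\label{thm:byz}
Suppose that $B_k=(1-3\epsilon)\Delta_k^2-8\epsilon\sigma^2$ is positive for every suboptimal arm. Then
\[
R_\G(T)\le\alpha\sum_{k:\Delta_k>0}\frac{12\Delta_k(4\sigma^2+\Delta_k^2)\ln T}{B_k}+\big(\alpha+M(\gamma+1)\big)\sum_k\Delta_k .
\]
\end{theorem}
\begin{proof}
Fix a suboptimal arm $k$ and put $L=12(4\sigma^2+\Delta_k^2)\ln T/B_k$. If $N^m_k(t)>L$, then $n>L/2$. Substituting gives $u<\Delta_k^2/(4\sigma^2+\Delta_k^2)$, that is, $2\rho<\Delta_k$. A pull of $k$ then requires the plus event of Lemma~\ref{lem:robust} for arm $k$, or the minus event for arm $*$. Each agent makes at most $\sum_{t\ge3}2t^{-2}\le1$ such pulls in expectation. Lemma~\ref{lem:count} counts the rest, so $\E n_k(T)\le\alpha(L+1)+M(\gamma+1)$.
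\end{proof}

\begin{remark}[Deviation from the Claimed Rate]
Theorem~\ref{thm:byz} does not recover~\eqref{eq:byzclaim}. It requires $\Delta_k>2\sigma\sqrt{2\epsilon/(1-3\epsilon)}$ with $\epsilon<\frac13$, and its coefficient of $\ln T$ does not vanish with $\sigma$.
\end{remark}

\section{Related Work}
\textbf{Multi-Agent Bandit Algorithms}. Our index follows UCB1~\cite{auer}. The closest analyses are non-private. Kolla et al.~\cite{kolla} treat one-hop sharing. They order agents by the time at which they have enough samples, and obtain a network constant defined by an optimization problem. Lemma~\ref{lem:count} is a greedy version of that idea, with delays and batches. Independence numbers also govern adversarial cooperation~\cite{cesa} and UCB with feedback graphs~\cite{ltw}.

Madhushani et al.~\cite{madhushani} handle message-passing by a clique cover, an exponential moment bound and peeling, with an additive term of order up to $M\log M$. Lemma~\ref{lem:tail} uses the same moment bound, while~\eqref{eq:range} avoids the factor $\log M$. Peeling with linear boundaries is standard; see~\cite{gm,howard}.

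\medskip\noindent
\textbf{Private Sequential Decision-Making}. The Laplace schedule of~\cite{dp} comes from Tossou and Dimitrakakis~\cite{td}. Privatizing disjoint batches and acting only on the results is an established design~\cite{ss,ab}. Azize and Basu~\cite{ab} use it with Gaussian noise and doubling batches for a single agent. Lemma~\ref{lem:privacy} is the usual calculation for the Gaussian mechanism~\cite{bs}. We match a fixed batch size to the noise variance, so that a single tail bound covers rewards and noise.

Hu et al.~\cite{hu} report gaps in the analysis of a different algorithm of~\cite{td}. Zhou and Chowdhury~\cite{zc} correct a different paper of Dubey and Pentland, on linear bandits. We know of no earlier counterexample to, or repair of, the two theorems considered here.

\medskip\noindent
\textbf{Robust Sequential Decision-Making}. Bubeck et al.~\cite{bcl} use Catoni's estimator in a UCB index, and Basu et al.~\cite{bmm} study single-agent bandits under Huber contamination. The moment calculation in Lemma~\ref{lem:robust} is adapted from~\cite{catoni,bhatt,wr}.

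\section{Conclusion}
Neither regret theorem of~\cite{dp} holds as printed. The private inequality holds in full once the messages carry Gaussian noise on disjoint batches, and it then follows from a greedy count and a linear tail bound. The same count gives a weaker byzantine bound. We have not determined the best constants in either setting.

\begin{thebibliography}{99}\small
\bibitem{auer} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 2002.
\bibitem{ab} A. Azize and D. Basu. Concentrated differential privacy for bandits. arXiv:2309.00557.
\bibitem{bmm} D. Basu, O.-A. Maillard and T. Mathieu. Bandits corrupted by nature: lower bounds on regret and robust optimistic algorithm. arXiv:2203.03186.
\bibitem{bhatt} S. Bhatt, G. Fang, P. Li and G. Samorodnitsky. Minimax M-estimation under adversarial contamination. ICML, 2022.
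\bibitem{bcl} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. arXiv:1209.1727.
\bibitem{bs} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{cesa} N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. arXiv:1602.04741.
\bibitem{dp} A. Dubey and A. Pentland. Private and byzantine-proof cooperative decision-making. AAMAS, 357--365, 2020. arXiv:2205.14174.
\bibitem{gm} A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
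\bibitem{howard} S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 2021.
\bibitem{hu} B. Hu et al. Near-optimal algorithms for differentially private online learning in a stochastic environment. arXiv:2102.07929.
\bibitem{kv} V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
\bibitem{kolla} R. K. Kolla, K. Jagannathan and A. Gopalan. Collaborative learning of stochastic bandits over a social network. arXiv:1602.08886.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{ltw} T. Lykouris, \'E. Tardos and D. Wali. Feedback graph regret bounds for Thompson sampling and UCB. ALT, 2020.
\bibitem{madhushani} U. Madhushani, A. Dubey, N. E. Leonard and A. Pentland. One more step towards reality: cooperative bandits with imperfect communication. NeurIPS, 2021. arXiv:2111.12482.
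\bibitem{ss} T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. arXiv:1905.09383.
\bibitem{td} A. Tossou and C. Dimitrakakis. Algorithms for differentially private multi-armed bandits. AAAI, 2016. arXiv:1511.08681.
\bibitem{wr} H. Wang and A. Ramdas. Huber-robust confidence sequences. AISTATS, 2023. arXiv:2301.09573.
\bibitem{zc} X. Zhou and S. R. Chowdhury. On differentially private federated linear contextual bandits. ICLR, 2024.
\end{thebibliography}

\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let arm 1 be better by $\Delta>0$, and let $T>2w$. Draw the Laplace variables in advance, one for each agent, arm and count $n$. For $x\ge0$, the variable for count $n$ is below $-x$ with probability $\frac12\exp(-xn^{1-v/2})$.

Let $E_1$ be the event that all variables for arm 2 are at least $-1$. Its probability is
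\[
p=\prod_{n\ge1}\big(1-\tfrac12\exp(-n^{1-v/2})\big)^2 ,
\]
which is positive because $\sum_n\exp(-n^{1-v/2})$ converges. Let $E_2$ be the event that, for both agents, the last release for arm 1 in the first $2w$ rounds has noise below $-4-2\sqrt{\ln T}$. This release occurs at a fixed count $n\le w$. Hence $E_2$ is independent of $E_1$, and $\Pr(E_2)\ge\frac14\exp(-w(8+4\sqrt{\ln T}))$.

Assume both events. Consider a round $2w<t\le T$ such that nobody has pulled arm 1 since round $2w$. For either agent, let $Y$ be the other agent's current noise on arm 1. The index of arm 1 is at most
\[
1+\frac Y2+\sqrt{\frac{2\ln t}{2w}}<-1 ,
\]
while the index of arm 2 is at least $-1$. Both agents therefore pull arm 2. By induction they do so until round $T$, and
\[
R_\G(T)\ge2\Delta(T-2w)\cdot\frac p4\,e^{-w(8+4\sqrt{\ln T})}.\qedhere
\]
\end{proof}

The proof in the appendix of~\cite{dp} breaks where it applies Hoeffding's inequality. The threshold there is the bonus minus a noise allowance of order $\ln t$. For fixed counts and large $t$ this threshold is negative, so the inequality does not apply.

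\begin{proof}[Proof of Proposition~\ref{prop:pure}]
We use a coupling in the manner of~\cite{kv}. For large $T$, take $\epsilon=10/T$, $\Delta=1/(20\sqrt T)$, and a complete graph on $M=\lceil\ln^2T\rceil$ agents with $\gamma=1$. Consider two Bernoulli instances. Arm 1 has mean $\frac12$ in both, and arm 2 has mean $\frac12+\Delta$ or $\frac12-\Delta$. On each instance, \eqref{eq:claim} gives
\[
R_\G(T)\le\Delta\big(3200\,T\ln T+MT/10+O(M)\big)=(0.1+o(1))\,\Delta MT .
\]

Fix $m$ and $t\le T$, and let $f\in[0,1]$ be the probability that $A_{m,t}=1$ given all reward tables. We pass from one instance to the other in two steps.

First change the law of the table of $m$. The divergence between the two laws of arm 2 is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, this moves $\E f$ by at most $\sqrt{8T\Delta^2}<0.15$.

Next change the other tables, coupled so that at most $2\Delta MT$ entries differ in expectation. These entries reach $m$ only through their owners' messages. By privacy, changing one entry moves $f$ by at most $1-e^{-\eta_T}\le\eta_T$. So $\E f$ moves by at most $2\Delta MT\eta_T=O(MT^{(1-v)/2})=o(1)$.

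For large $T$, the probabilities that $A_{m,t}$ is suboptimal in the two instances thus sum to at least $0.8$, for all $m$ and $t$. The two regrets sum to at least $0.8\,\Delta MT$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:byz}]
Let $p=0.001$, so that $\sigma^2=p(1-p)$. Arm 1 takes the values $\frac12\pm\sigma$ with equal probability. Arm 2 is Bernoulli with mean $p$ in the first instance and $1-p$ in the second. All variances equal $\sigma^2$, both gaps equal $\Delta=0.499$, and $\epsilon<\Delta/(2\sigma)$. Since $\bar\chi=1$ and $4\sigma^2/(\Delta-2\sigma\sqrt\epsilon)^2<0.02$, the claim~\eqref{eq:byzclaim} bounds both regrets $R$ and $R'$ by $0.02\ln T+O(1)$.

Let $P$ and $P'$ be the laws of the whole history in the two instances. Corruption acts in the same way in both, so the chain rule gives
\[
\mathrm{KL}(P\|P')=\E_P[n_2(T)]\cdot2\Delta\ln999\le14R .
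\]
The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Taking $E=\{n_2(T)\ge MT/2\}$ yields
\[
R+R'\ge\frac{\Delta MT}{4}\,e^{-14R}=\Omega(T^{0.72}),
\]
a contradiction.
\end{proof}

\end{document}
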